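# Sparse Interactive Matrix Completion with Balanced Orthonormal Features: A Lower Bound for Every Matrix and a Nearly Matching Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse interactive model of Lu, Liang, Sun and Bi completes $F=X^TG_0Y$ by minimizing a weighted sum of an $\ell_1$ norm and a nuclear norm. Suppose that each side has $d$ orthonormal features, that all leverage scores are at least a constant fraction of their average, and that entries are sampled uniformly. We prove that for *every* $G_0$ of rank $r$ with $s$ nonzero entries, and every choice of weights, exact recovery needs $\Omega(\min\{d,s/r^2\})$ entries. Nothing is assumed about the magnitudes of the entries or singular values of $G_0$. For four-wise independent sign features the bound is sharp up to logarithms: for infinitely many $r$, and every order of magnitude of $s$ between $r^6$ and $d^2/r^2$, we construct a matrix that is recovered from $O(\min\{d,s/r^2\}\log^2r\log d)$ entries.

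## Introduction

This paper has two theoretical parts. The first limits how far the exact recovery bound of [1] can be improved, even for a single matrix. The second constructs matrices that reach this limit up to logarithms.

**The model.** Let $X\in\mathbb R^{d\times N_1}$ and $Y\in\mathbb R^{d\times N_2}$ have orthonormal rows, as in Theorem 1 of [1], and let $F=X^TG_0Y$. We observe $F$ on a list $\Omega$ of $m$ independent uniform positions. The noiseless program of [1] is

$$\min_{G,E}\ \lambda_G\|G\|_1+\lambda_E\|E\|_*\quad\text{subject to}\quad E=X^TGY,\quad R_\Omega(E)=R_\Omega(F),\tag{1}$$

where $R_\Omega$ is restriction to $\Omega$ and the weights are nonnegative and not both zero. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the operator norm. Orthonormality gives $\|E\|_*=\|G\|_*$.

Let $x_i$ and $y_j$ be the columns of $\sqrt{N_1}X$ and $\sqrt{N_2}Y$. The $t$-th observation reveals $\langle A_t,G_0\rangle$, where $A_t=x_{i_t}y_{j_t}^T$, and

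$$\mathbb E\langle A_t,H\rangle^2=\|H\|_F^2\quad\text{for every }H.\tag{2}$$

We call the features **$\nu$-balanced** if $\|x_i\|_2^2\ge d/\nu$ and $\|y_j\|_2^2\ge d/\nu$ for all $i,j$. The average of these squared norms is $d$. Throughout, $r$ is the rank of $G_0$ and $s$ is its number of nonzero entries.

**Earlier work.** Up to coherence and logarithmic factors, the exact recovery bound stated in [1] is $rd$. The nuclear norm alone has this rate under incoherence [2, 3]; see [4, 5] for recent results on low-rank completion with and without side information. The $\ell_1$ norm alone needs $O(s\log d)$ entries when the $x_i$ and $y_j$ have bounded entries [6].

The closest lower bounds are those of Oymak et al. [7], Mu et al. [8] and Kliesch et al. [9]. They are commonly summarized, for example in [10], as saying that a combination of norms does no better than the best single norm. For Gaussian measurements they have order

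$$\min\{\|G_0\|_1^2,\ d\,\|G_0\|_*^2\}\,/\,\|G_0\|_F^2 .$$

This is of order $\min\{s,rd\}$ when the nonzero entries have comparable magnitudes and so do the nonzero singular values. When one entry dominates, it drops to a constant, even at rank one.

Theorem 1 gives a bound that ignores magnitudes. Under the hypotheses of the upper bounds above and with balanced features, it shows that adding the two norms gains at most a factor $r^2$, up to logarithms. At bounded rank the usual summary therefore holds for each individual matrix. Theorem 2 shows that at growing rank the factor $r^2$ can be gained, again up to logarithms.

## 1 Exact Recovery Sampling Complexity: The Lower Bound

**Theorem 1.** *Let $X,Y$ be orthonormal and $\nu$-balanced, let $G_0\ne0$ have rank $r$ and $s$ nonzero entries, and let $0<\delta<1$. If*

$$m<\frac{\delta}{1024\,\nu^2}\,\min\Big\{d,\ \frac{s}{r^2}\Big\},$$

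*then with probability at least $1-\delta$ some feasible $G$ has both $\|G\|_1<\|G_0\|_1$ and $\|G\|_*<\|G_0\|_*$. In particular, $G_0$ minimizes (1) for no weights, even weights chosen after seeing $G_0$ and $\Omega$.*

*For $\lambda_G=0$, the condition $m<\delta d/(1024\nu^2)$ already implies that $G_0$ is not a minimizer, with probability at least $1-\delta$.*

Lemma 1 reduces the theorem to three deterministic conditions. Lemma 2 shows that the first two hold with high probability, and Lemma 3 shows that the third can always be met. As in [7, Theorem 3.1], we test a dual certificate against $G_0$. The added step is to test it against a second matrix that keeps only sign information from $G_0$.

We say that $H$ **conforms** to $G$ if $H_{ij}G_{ij}>0$ whenever $H_{ij}\neq0$.

**Lemma 1.** *Assume the following for some matrix $H_0\ne0$ and some $\kappa>0$.*

- **A1.** $\|\sum_tw_tA_t\|_F\ge \frac{d}{2\nu}\|w\|_2$ *for all $w\in\mathbb R^m$.*
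- **A2.** $\sum_t\langle A_t,H\rangle^2\le\kappa\|H\|_F^2$ *for $H=G_0$ and $H=H_0$.*
- **A3.** *$H_0$ conforms to $G_0$, and $\|H_0\|_1\ge\frac{\sqrt s}{2r}\|H_0\|_*$.*

*If $\kappa<d/(256\nu^2)$ and $G_0$ minimizes (1), then $\lambda_G>0$ and $\kappa\ge s/(256\nu^2r^2)$.*

*Proof.* Optimality gives $S\in\partial\|G_0\|_1$, $Z\in\partial\|G_0\|_*$ and $w\in\mathbb R^m$ with

$$W:=\lambda_GS+\lambda_EZ=\sum_tw_tA_t .$$

Since $\|S\|_\infty\le1$ and $\|Z\|\le1$, we have $\|W\|_F\le\lambda_Gd+\lambda_E\sqrt d$. By A1, $\|w\|_2\le2\nu(\lambda_G+\lambda_E/\sqrt d)$. Put $\theta=2\nu\sqrt\kappa$, so that $\theta<\sqrt d/8$. By A2 and Cauchy–Schwarz,

$$\langle W,H\rangle\le\theta\,(\lambda_G+\lambda_E/\sqrt d)\,\|H\|_F\qquad(H=G_0,\ H_0).\tag{3}$$

First take $H=G_0$. The left side is at least $\lambda_E\|G_0\|_*\ge\lambda_E\|G_0\|_F$. Hence $\lambda_E\le2\theta\lambda_G$. It follows that $\lambda_G>0$ and $\lambda_G+\lambda_E/\sqrt d\le2\lambda_G$.

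Next take $H=H_0$. Conformity gives $\langle S,H_0\rangle=\|H_0\|_1$, so (3) yields

$$\lambda_G\|H_0\|_1\le\lambda_E\|H_0\|_*+2\theta\lambda_G\|H_0\|_F\le4\theta\lambda_G\|H_0\|_* .$$

By A3, $\sqrt s/(2r)\le4\theta=8\nu\sqrt\kappa$. ∎

### 1.1 A1 and A2 hold with high probability

**Lemma 2.** *Fix $G_0$ and $H_0$. If $1\le m<\delta d/(1024\nu^2)$, then A1 and A2 hold with $\kappa=4m/\delta$, with probability at least $1-\delta$.*

*Proof.* By (2) and Markov's inequality, each of the two inequalities in A2 fails with probability at most $\delta/4$.

The Gram matrix of $A_1,\dots,A_m$ has diagonal entries at least $d^2/\nu^2$. Let $O$ be its off-diagonal part. For $t\ne t'$, (2) gives $\mathbb E\langle A_t,A_{t'}\rangle^2=\mathbb E\|A_{t'}\|_F^2=d^2$. Therefore

$$\Pr\Big[\|O\|_F>\frac{3d^2}{4\nu^2}\Big]\le\frac{16\,m^2\nu^4}{9\,d^2}\le\frac\delta2 .$$

Outside this event the least eigenvalue of the Gram matrix is at least $d^2/(4\nu^2)$, which is A1. ∎

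### 1.2 A3 holds for every matrix

For $G\ne0$, define

$$\Phi(G)=\sup\big\{\|H\|_1/\|H\|_*\ :\ H\ne0\text{ conforms to }G\big\}.$$

**Lemma 3.** *A matrix $G\neq0$ of rank $r$ has at most $r^2\Phi(G)^2$ nonzero entries.*

For matrices without zero entries, this is the content of Forster's argument [11]. We extend it to arbitrary zero patterns, with no loss, by repeatedly removing a densest subspace. A related decomposition is used in [12].

We need the following known form of radial isotropic position, which goes back to Barthe [13] and Forster [11]. We include a proof.

**Lemma 4.** *Let $u_1,\dots,u_n\in\mathbb R^q$ be nonzero, and suppose that every subspace $L$ contains at most $n\dim L/q$ of them. For every $\eta>0$ there is an invertible $T$ such that the unit vectors $\hat u_i=Tu_i/\|Tu_i\|_2$ satisfy*

$$\sum_i\hat u_i\hat u_i^T\succeq(1-\eta)\frac nq\,I .$$

*Proof.* Put $g(T)=\frac qn\sum_i\log\|Tu_i\|_2-\log|\det T|$.

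Edmonds' theorem [14] says that a nonnegative vector is a convex combination of indicators of bases if its total equals the rank and its sum on each subset is at most the rank of that subset. By hypothesis, this applies to $(q/n,\dots,q/n)$. For each basis $\mathcal B$, Hadamard's inequality gives

$$\sum_{i\in\mathcal B}\log\|Tu_i\|_2-\log|\det T|\ge\log|\det(u_i)_{i\in\mathcal B}| .$$

Thus $g$ is bounded below.

Choose $T$ with $g(T)\le\inf g+\eta^2/(4q)$, and put $D=I-\frac qn\sum_i\hat u_i\hat u_i^T$. The function $t\mapsto g(e^{tD}T)$ has derivative $-\|D\|_F^2$ at zero. Its second derivative is at most $2q\|D\|^2$, because the second derivative of $\log\|e^{tD}u\|_2$ is twice a variance of eigenvalues of $D$. At $t=1/(2q)$ the function has therefore decreased by at least $\|D\|_F^2/(4q)$. Hence $\|D\|_F\le\eta$. ∎

*Proof of Lemma 3.* We use induction on $r$. Write $G_{ij}=\langle u_i,v_j\rangle$, where both families span $\mathbb R^r$. For a nonzero subspace $L$, let $I(L)=\{i:0\ne u_i\in L\}$. Choose $L$ maximizing $\gamma=|I(L)|/\dim L$, and put $q=\dim L$.

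Maximality has two consequences. First, $G$ has at most $\gamma r$ nonzero rows. Second, the vectors indexed by $I(L)$ satisfy the hypothesis of Lemma 4 inside $L$. Let $T:L\to L$ and $\hat u_i$ be given by that lemma.

Let $P_L$ be the orthogonal projection onto $L$, and let $J=\{j:P_Lv_j\ne0\}$. This set is nonempty. For $j\in J$, let $\hat v_j$ be the normalization of $(T^{-1})^TP_Lv_j$. Define $H_{ij}=\langle\hat u_i,\hat v_j\rangle$ on $I(L)\times J$, and $H_{ij}=0$ elsewhere.

On that rectangle, $H_{ij}$ is a positive multiple of $G_{ij}$, so $H$ conforms to $G$. Moreover,

$$\|H\|_1\ge\sum_{i\in I(L),\,j\in J}\langle\hat u_i,\hat v_j\rangle^2\ge(1-\eta)\gamma|J|,\qquad \|H\|_*\le\sqrt{|I(L)|\,|J|}=\sqrt{\gamma q|J|}.$$

Letting $\eta\to0$ gives $\gamma|J|\le q\,\Phi(G)^2$. So the columns in $J$ contain at most $\gamma r|J|\le rq\,\Phi(G)^2$ nonzero entries.

Set these columns to zero and call the result $G'$. The remaining $v_j$ lie in $L^\perp$, so $G'$ has rank at most $r-q$. Any matrix that conforms to $G'$ also conforms to $G$. By induction, or trivially if $G'=0$, the matrix $G'$ has at most $(r-q)^2\Phi(G)^2$ nonzero entries. Finally, $rq+(r-q)^2\le r^2$. ∎

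*Proof of Theorem 1.* Lemma 3 gives a matrix $H_0$ that satisfies A3 and depends only on $G_0$. On the event of Lemma 2, Lemma 1 excludes $\lambda_G=0$, which proves the last assertion. Under the first hypothesis on $m$ we also have $\kappa<s/(256\nu^2r^2)$, so Lemma 1 excludes all weights.

Suppose that no feasible $G$ made both norms strictly smaller. Then the convex set

$$\{(\alpha,\beta):\ \|G\|_1\le\alpha\text{ and }\|G\|_*\le\beta\text{ for some feasible }G\}$$

would miss the open quadrant below $(\|G_0\|_1,\|G_0\|_*)$. A separating line would give nonnegative weights, not both zero, for which $G_0$ is a minimizer. This is a contradiction. ∎

## 2 Exact Recovery Sampling Complexity: A Nearly Matching Example

We call $X,Y$ **four-wise independent sign features** if all $x_i,y_j$ lie in $\{\pm1\}^d$ and any four coordinates of a uniformly chosen $x_i$, or of a uniformly chosen $y_j$, are independent uniform signs. Such features are orthonormal and $1$-balanced. They exist with $N_1,N_2=O(d^2)$ [15].

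**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $r=10\cdot2^p$ for an integer $p\ge20$, let $n$ be a positive multiple of $4^p$, and let $d\ge r^2n$. There is a matrix $G_0\in\mathbb R^{d\times d}$ of rank $r$, with $r^2n^2/10\le s\le r^2n^2$, such that the following holds. For any four-wise independent sign features, any weights with*

$$32\,n\sqrt{2p+1}\le\lambda_E/\lambda_G\le64\,n\sqrt{2p+1},$$

*and any*

$$m\ge C_0\min\Big\{d,\ \frac s{r^2}\Big\}\log^2r\,\log d,$$

*the pair $(G_0,F)$ is the unique minimizer of (1) with probability at least $1-e^{-m/C_0}$.*

As $n$ varies, $s$ takes every order of magnitude from $r^6$ to $d^2/r^2$. In this range both terms of Theorem 1 are sharp up to logarithms.

To compare with the single norms, take $n=4^p$ and $d=r^2n^2$. Then (1) needs only $O(s\log^3r/r^2)$ entries. The nuclear norm alone needs $\Omega(d)=\Omega(s)$ entries, by Theorem 1. The $\ell_1$ norm alone needs $m\ge s$: otherwise some nonzero matrix supported on the support of $G_0$ is orthogonal to every $A_t$, and the $\ell_1$ norm is locally affine in that direction.

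The theorem concerns exact recovery, and the nonzero entries of our $G_0$ have very different magnitudes. We have not optimized the constants.

Throughout this section, $C$ denotes absolute constants, and

$$\rho=2^p,\qquad\Delta=2p+1,\qquad n'=2^{14}\Delta n/\rho,\qquad k=5\rho(n+n'),\qquad\lambda=\lambda_E/\lambda_G .$$

Since $p\ge20$, we have $n'\le n$ and $k\le rn\le n^2$. Both $n$ and $n'$ are multiples of $16\rho$.

For a compact singular value decomposition $G_0=U\Sigma V^T$, we call $UV^T$ the polar factor, and put

$$P_{T^\perp}(H)=(I-UU^T)H(I-VV^T),\qquad P_T(H)=H-P_{T^\perp}(H).$$

Lemma 5 gives two deterministic conditions that imply recovery. Lemma 6 supplies the main ingredient of the construction, and Lemmas 7 and 8 verify the conditions.

**Lemma 5.** *Let $G_0$ have rank $r$ and be supported in the leading $k\times k$ block. Assume:*

- **B1.** *There are $S\in\partial\|G_0\|_1$ and $\Gamma$, both supported in that block, with $\|\Gamma\|\le\lambda/2$ and*
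$$\|S+\lambda UV^T-P_{T^\perp}(\Gamma)\|_F\le M:=2^{12}\Delta n .$$
- **B2.** *Every column of $UU^T$ and of $VV^T$ has $\ell_1$ norm at most $2$ and squared $\ell_2$ norm at most $2/n'$.*

*Then the recovery conclusion of Theorem 2 holds for this $\lambda$.*

*Proof.* Write $H=H_{\rm in}+H_{\rm out}$ for the parts of $H$ inside and outside the block. The standard subgradient inequalities are

$$\|G_0+H\|_1\ge\|G_0\|_1+\langle S,H\rangle+\|H_{\rm out}\|_1,$$

$$\|G_0+H\|_*\ge\|G_0\|_*+\langle UV^T,H\rangle+\|P_{T^\perp}(H)\|_* .$$

Let $f=\|\cdot\|_1+\lambda\|\cdot\|_*$. By B1,

$$f(G_0+H)-f(G_0)\ge\tfrac\lambda2\|P_{T^\perp}(H)\|_*+\|H_{\rm out}\|_1-M\|H\|_F .$$

So it suffices to show that no element of

$$\mathcal D=\big\{H:\ \|H\|_F=1,\ \ \tfrac\lambda2\|P_{T^\perp}(H)\|_*+\|H_{\rm out}\|_1\le M\big\}$$

is orthogonal to all the $A_t$.

We use Mendelson's small-ball inequality [16, Proposition 5.1]. Let $\Xi=m^{-1/2}\sum_t\xi_tA_t$, with independent uniform signs $\xi_t$. Put

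$$w=\mathbb E\sup_{H\in\mathcal D}\langle\Xi,H\rangle,\qquad \pi=\inf_{H\in\mathcal D}\Pr\big[|\langle A_1,H\rangle|\ge2\tau\big].$$

The inequality states that, for $\tau,u>0$, with probability at least $1-e^{-u^2/2}$,

$$\inf_{H\in\mathcal D}\Big(\sum_t\langle A_t,H\rangle^2\Big)^{1/2}\ge\tau\pi\sqrt m-2w-\tau u .$$

Four-wise independence gives $\mathbb E(x^THy)^4\le3\,\mathbb E\|Hy\|_2^4\le9\|H\|_F^4$. For $2\tau=1/\sqrt2$, the Paley–Zygmund inequality then gives $\pi\ge1/36$. Take $u=\sqrt m/72$. Since $\Delta=O(\log r)$ and $n^2\le10s/r^2$, it remains to prove

$$w^2\le C\min\{d,n^2\}\,\Delta^2\log d\quad\text{whenever }m\ge\min\{d,n^2\}\log d.\tag{4}$$

The matrix Bernstein inequality [17, Theorem 6.1.1] bounds the expected norm of a sum of independent centered $j\times j$ matrices $Z_t$ by $\sqrt{2v\log2j}+\frac b3\log2j$. Here $\|Z_t\|\le b$, and $v$ is the larger of $\|\sum_t\mathbb EZ_tZ_t^T\|$ and $\|\sum_t\mathbb EZ_t^TZ_t\|$.

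For a $j\times j$ block of $\Xi$ we have $v=j$ and $b=j/\sqrt m$. Its expected norm is thus at most $C\sqrt{j\log d}$ when $m\ge j\log d$. Applied to diagonal matrices, the same inequality bounds maxima of scalar sums, and gives $\mathbb E\|\Xi\|_\infty\le C\sqrt{\log d}$. Also, (2) gives

$$\mathbb E\|P_T(\Xi_{\rm in})\|_F^2\le2rk\le2r^2n\le200\min\{d,n^2\}.$$

*Case $n^2\le d$.* Split $\Xi=P_T(\Xi_{\rm in})+P_{T^\perp}(\Xi_{\rm in})+\Xi_{\rm out}$. For $H\in\mathcal D$,

$$\langle\Xi,H\rangle\le\|P_T(\Xi_{\rm in})\|_F+\frac{2M}\lambda\|\Xi_{\rm in}\|+M\|\Xi\|_\infty .$$

Since $\sqrt k\le n\le\lambda$, taking expectations gives (4).

*Case $n^2>d$.* Split $\Xi=P_T(\Xi_{\rm in})+P_{T^\perp}(\Xi)+P_T(\Xi_{\rm out})$. The last term equals $UU^T\Xi_{\rm out}+\Xi_{\rm out}VV^T$ and vanishes on the block. Hence

$$\langle\Xi,H\rangle\le\|P_T(\Xi_{\rm in})\|_F+\frac{2M}\lambda\|\Xi\|+M\|P_T(\Xi_{\rm out})\|_\infty .$$

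Each nonzero entry of $P_T(\Xi_{\rm out})$ has the form $(UU^Te_i)^T\Xi e_j$ or $e_i^T\Xi\,VV^Te_j$. By B2, it is a sum of independent centered terms bounded by $2/\sqrt m$, with total variance at most $2/n'$. Since $m\ge n'\log d$, we get $\mathbb E\|P_T(\Xi_{\rm out})\|_\infty\le C\sqrt{\log d/n'}$. Finally,

$$M^2/\lambda^2\le2^{14}\Delta,\qquad M^2/n'=2^{10}\Delta\rho n\le2^{10}\Delta d .$$

Thus $w^2\le C\Delta d\log d$, which gives (4). ∎

### 2.1 A sparse matrix with a flat polar factor

The term $\lambda UV^T$ in B1 has Frobenius norm $\lambda\sqrt r$, which exceeds $M$ by a factor of order $\sqrt{r/\log r}$. We will cancel most of it with the free entries of $S$. For this, the polar factor must be spread over the zeros of the matrix.

**Lemma 6.** *There is an invertible $\rho\times\rho$ matrix with at most $\Delta$ nonzero entries in each column whose polar factor $Q$ satisfies $\|Q\|_\infty\le2/\sqrt\rho$.*

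*Proof.* We modify Sylvester's doubling construction. Start from $D_0=(1)$. Given $D_j$ with polar factor $Q_j$, and $\eta>0$, put

$$D_{j+1}=\begin{pmatrix}D_j&\eta I\\ \eta I&0\end{pmatrix}\begin{pmatrix}I&I\\ I&-I\end{pmatrix}=\begin{pmatrix}D_j+\eta I&D_j-\eta I\\ \eta I&\eta I\end{pmatrix}.$$

This matrix is invertible, and the largest number of nonzero entries in a column grows by at most two.

If $D_j=U_j\Sigma_jV_j^T$, then the first factor equals

$$\begin{pmatrix}U_j&0\\0&V_j\end{pmatrix}\begin{pmatrix}\Sigma_j&\eta I\\ \eta I&0\end{pmatrix}\begin{pmatrix}V_j&0\\0&U_j\end{pmatrix}^T .$$

For $\sigma>0$, the polar factor of $\begin{pmatrix}\sigma&\eta\\ \eta&0\end{pmatrix}$ is $(\sigma^2+4\eta^2)^{-1/2}\begin{pmatrix}\sigma&2\eta\\2\eta&-\sigma\end{pmatrix}$. It tends to $\operatorname{diag}(1,-1)$ as $\eta\to0$. The second factor of $D_{j+1}$ is $\sqrt2$ times an orthogonal matrix, so

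$$Q_{j+1}\longrightarrow\frac1{\sqrt2}\begin{pmatrix}Q_j&Q_j\\-Q_j^T&Q_j^T\end{pmatrix}.$$

At each step choose $\eta$ so small that $\|Q_{j+1}\|_\infty\le2^{1/p}\|Q_j\|_\infty/\sqrt2$. Then $D_p$ has the stated properties. ∎

### 2.2 The interaction matrix and its signs

Let $B=I_2\otimes D_p\otimes I_5$, with rows and columns indexed by $\{1,\dots,r\}$. Its polar factor is $Q_B=I_2\otimes Q\otimes I_5$. The entry $(a,b)$ of either matrix vanishes unless $a\equiv b$ and $a,b$ lie in the same half of the index set. All congruences are modulo $5$. Let $\Lambda_a$ be the support of row $a$ of $B$, which is nonempty.

Divide the rows and the columns of the leading $k\times k$ block into $r$ groups each, with the following sizes.

| | Groups in the first half | Groups in the second half |
|---|---|---|
| Rows | $n$ | $n'$ |
| Columns | $n'$ | $n$ |

On each group fix pairwise orthogonal sign vectors $h_1,\dots,h_r$, each with sum zero. They are obtained by repeating nonconstant columns of the Sylvester matrix of order $16\rho$.

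For a row $i$ in group $a$, a column $j$ in group $b$, and $\varepsilon>0$, define $\varphi_i,\psi_j\in\mathbb R^r$ by

$$\varphi_i(l)=\begin{cases}B_{al}&l\equiv a,\\ h_l(i)\,\varepsilon^{\operatorname{dist}(l,\Lambda_a)^2+l/(r+1)}&l-a\equiv\pm1,\\0&\text{otherwise,}\end{cases}\qquad
\psi_j(l)=\begin{cases}1&l=b,\\ h_l(j)\,\varepsilon^{(l-b)^2}&l-b\equiv\pm2,\\0&\text{otherwise.}\end{cases}$$

Put $(G_0)_{ij}=\langle\varphi_i,\psi_j\rangle$ in the leading block, and zero outside it. For small $\varepsilon$, most signs are decided by one dominant monomial, a device familiar from Viro's patchworking.

Call a pair of groups $(a,b)$ **near** if $\operatorname{dist}(b,\Lambda_a)\le5$, and **far** otherwise. Let $\Gamma$ equal $\operatorname{sign}(G_0)$ on the far blocks and zero elsewhere.

**Lemma 7.** *For all sufficiently small $\varepsilon$:*

1. *$G_0$ vanishes on every far block with $a\equiv b$.*
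2. *On every far block with $a\not\equiv b$, $\operatorname{sign}(G_0)=h_lh_l^T$ for an index $l=l(a,b)$ that does not depend on $\varepsilon$.*
3. $\|\Gamma\|\le16\,n\sqrt\Delta$.

*Proof.* (1) If $a\equiv b$, the supports of $\varphi_i$ and $\psi_j$ can meet only at $l=b$. So $(G_0)_{ij}=B_{ab}$, which is zero for a far pair.

(2) Let $a\not\equiv b$ and $t=\operatorname{dist}(b,\Lambda_a)\ge6$. The terms of $\langle\varphi_i,\psi_j\rangle$ with $l\in\Lambda_a$ or $l=b$ are $O(\varepsilon^{t^2})$.

Every other nonzero term has $l-a\equiv\pm1$ and $l-b\equiv\pm2$. The four numbers $\pm1\pm2$ represent the four nonzero residues, so these $l$ form exactly one residue class. The corresponding terms are $h_l(i)h_l(j)\varepsilon^{\omega(l)}$, where

$$\omega(l)=\operatorname{dist}(l,\Lambda_a)^2+(l-b)^2+\frac l{r+1}.$$

These exponents are distinct, because their fractional parts differ.

Choose $z\in\Lambda_a$ with $|z-b|=t$. The residue class contains some $l$ within $5/2$ of $(z+b)/2$. This $l$ lies between $z$ and $b$, and

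$$\omega(l)<\frac{t^2}2+\frac{25}2+1<t^2 .$$

So the term with the smallest $\omega(l)$ determines the sign. We call its index $l(a,b)$.

(3) Let $l=l(a,b)$, and now let $z$ be any point of $\Lambda_a$ nearest to $l$. We claim that

$$|2l-z-b|\le5.\tag{5}$$

Suppose that $2l-z-b\ge6$. Since $|z-b|\ge6$, we have $l-5>\min\{z,b\}$, so $l-5$ is an index in the same residue class. Replacing $l$ by $l-5$ lowers $(l-z)^2+(l-b)^2$ by $10(2l-z-b)-50\ge10$. Hence $\omega(l-5)<\omega(l)$, a contradiction. The opposite case is symmetric.

Let $f_{a,l}$ be the unit vector along $h_l$ on row group $a$, and define $g_{b,l}$ in the same way for column groups. Each of these two families is orthonormal. By parts (1) and (2),

$$\Gamma=\sum_{(a,b)\text{ far},\ a\not\equiv b}c_{ab}\,f_{a,l(a,b)}\,g_{b,l(a,b)}^T,\qquad0<c_{ab}\le n .$$

Consider the coefficient matrix of $\Gamma$ in these families. For fixed $(a,l)$ there are at most two nearest points $z$, so (5) leaves at most $22$ values of $b$. For fixed $(b,l)$, (5) leaves at most $11$ values of $z$, and each belongs to at most $\Delta$ of the sets $\Lambda_a$.

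Thus the row sums are at most $22n$ and the column sums are at most $11\Delta n$. The operator norm is at most the geometric mean of these bounds, and $\sqrt{242}<16$. ∎

### 2.3 B1 and B2 hold for small $\varepsilon$

**Lemma 8.** *For all sufficiently small $\varepsilon$, the matrix $G_0$ has rank $r$, satisfies $r^2n^2/10\le s\le r^2n^2$ and B2, and satisfies B1 for every $\lambda\in[32n\sqrt\Delta,\,64n\sqrt\Delta]$.*

*Proof.* Let the columns of $U_0$ and $V_0$ be the normalized indicators of the row groups and the column groups. As $\varepsilon\to0$, every entry of block $(a,b)$ tends to $B_{ab}$. A block with $a,b$ in the same half has $nn'$ entries, so

$$G_0\longrightarrow\sqrt{nn'}\;U_0BV_0^T .$$

The limit has rank $r$, and $G_0$ has rank at most $r$. So $G_0$ has rank exactly $r$ for small $\varepsilon$. Range projections and polar factors are continuous on matrices of fixed rank, which gives

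$$UU^T\to U_0U_0^T,\qquad VV^T\to V_0V_0^T,\qquad UV^T\to U_0Q_BV_0^T.\tag{6}$$

Each nonzero column of $U_0U_0^T$ or $V_0V_0^T$ has $\ell_1$ norm $1$ and squared $\ell_2$ norm at most $1/n'$. This proves B2.

*Counting.* The matrix $B$ has at most $r\Delta$ nonzero entries, so there are at most $11r\Delta$ near pairs. A near pair with $a$ in the first half and $b$ in the second must use one of the last five columns of the first half of $B$. There are at most $25\Delta$ such pairs. Blocks of every other kind have at most $nn'$ entries. The near blocks therefore contain at most

$$11r\Delta nn'+25\Delta n^2\le2^{21}\Delta^2n^2\tag{7}$$

positions.

There are $20\rho^2$ pairs with $a$ in the first half, $b$ in the second, and $a\not\equiv b$. By Lemma 7,

$$s\ge(20\rho^2-25\Delta)n^2\ge r^2n^2/10 .$$

Also $s\le k^2\le r^2n^2$.

*The subgradient.* Put $K=\lambda U_0Q_BV_0^T$. It is supported on blocks with $a\equiv b$, and Lemma 6 gives

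$$\|K\|_\infty\le\frac{2\lambda}{\sqrt{\rho nn'}}=\frac{\lambda}{64n\sqrt\Delta}\le1 .$$

Let the subscripts "near" and "far" denote restriction to those blocks. By Lemma 7(1), $K_{\rm far}$ is supported on zeros of $G_0$. Hence

$$S=\operatorname{sign}(G_0)-K_{\rm far}\in\partial\|G_0\|_1 .$$

Lemma 7(3) gives $\|\Gamma\|\le\lambda/2$, and

$$S+\lambda UV^T-P_{T^\perp}(\Gamma)=\big(\operatorname{sign}(G_0)+K\big)_{\rm near}+P_T(\Gamma)+(\lambda UV^T-K).$$

By (7), the first term has Frobenius norm at most $2\cdot2^{21/2}\Delta n=M/\sqrt2$.

The matrix $\Gamma$ does not depend on $\varepsilon$. Each $h_l$ has sum zero, so $U_0^T\Gamma=0$ and $\Gamma V_0=0$. By (6), the second and third terms tend to zero as $\varepsilon\to0$, uniformly over the stated interval of $\lambda$. This proves B1. ∎

Theorem 2 follows from Lemmas 5 and 8.
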